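\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Conjugate Points in Time-Inconsistent Deterministic Linear Quadratic Control: Disappearance and Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riccati equation of a nonconvex linear-quadratic problem may blow up at a conjugate point. This paper shows that an arbitrarily small time-inconsistency can remove all such points. We consider weights that are twice continuously differentiable in the initial time and put a positive definite weight on the current control. If gains are discounted strictly faster than losses, the equilibrium Riccati equation is globally solvable for all bounded dynamics, in every dimension and however large the gains are. The condition is also necessary if solvability for all bounded dynamics is to survive small perturbations of the weights. For the dynamics $\dot y=u$ and a single positive $C^4$ discount function, we determine exactly which discount functions exclude conjugate points for all state weights and horizons. Finally, when the limiting data are Lipschitz and the classical conjugate points are simple, we prove that a vanishing inconsistency of the first kind selects the classical Riccati solution continued through its poles.
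\end{abstract}

\section{Introduction}

An agent whose preferences change with the date cannot count on her later selves to carry out her plans. Since Strotz (1955), such an agent has been modelled as a family of players, one for each date, and her behavior as an equilibrium among them. In deterministic linear-quadratic (LQ) problems, linear feedback equilibria correspond to solutions of a Riccati equation with an integral term (Cai, Chen, Peng and Wei, 2022).

Peng and Wei (2023) identify this term with an \emph{equilibrium error function} $R$. Their Bellman principle says that the equilibrium is optimal for a time-consistent agent whose running cost is reduced by $R$. Their subject is uniqueness, and they leave the cross term of the cost unrestricted. Their class therefore contains nonconvex problems, for which the Riccati solution may blow up.\footnote{In the notation of Section 2, the scalar data $A=B=M=S=1$, $Q=G=0$ give $P(t)=-\tan(T-t)$.} In the classical theory the blow-up time is Jacobi's conjugate point. It is natural to ask what the error function does to this point. One might expect a small inconsistency to move it a little.

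In this paper we show that a small inconsistency can remove it altogether. The weights are assumed to be $C^2$ in the initial time, with a positive definite weight on the current control. Let $H(t,s)$ and $G(t)$ be the running and terminal weights of the self at time $t$. The relevant condition is
\begin{equation}\tag{S}
\begin{gathered}
\text{for each }t\in[0,T]\text{ there is }\rho\in\mathbb R\text{ such that}\\
\dot G(t)\prec\rho G(t)\quad\text{and}\quad H_t(t,s)\prec \rho H(t,s)\ \text{ for all }s\in[t,T].
\end{gathered}
\end{equation}
Under (S), every loss is discounted at a rate below $\rho$ and every gain at a rate above $\rho$. This is a matrix form of the \emph{sign effect} observed in experiments.\footnote{See Thaler (1981) and Loewenstein and Prelec (1992). Control problems in which different parts of the payoff have different discount rates are studied by Mar\'in-Solano and Patxot (2012).} We prove that (S) excludes conjugate points for all bounded dynamics (Theorem \ref{T1}), and that the weights satisfying (S) are exactly those for which this conclusion is stable under perturbation (Theorem \ref{T2}). Any weights independent of $t$, however nonconvex, satisfy (S) after $\varepsilon(T-t)I$ is added to them.

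Two further results complete the picture. For the dynamics $\dot y=u$ with a single positive $C^4$ discount function, Theorem \ref{T3} characterizes the discount functions that never produce a conjugate point. The functions $(1+a\sigma)e^{-b\sigma}$, $a>0$, used by Ekeland and Pirvu (2008) have this property. Exponential and hyperbolic functions do not. Theorem \ref{T4} lets the sign effect vanish, for Lipschitz data with simple classical conjugate points. The equilibrium then converges to the classical Riccati solution on both sides of each pole, and the pole is replaced by a peak of height $e^{(E+o(1))/\varepsilon}$ with $E>0$.

The difficulty is that the equilibrium value has no evident lower bound. It is not nonnegative, and the precommitment value may be $-\infty$. Our method rests on two observations about the Riccati solution $P$ and the closed-loop fundamental matrix $Y$. After a local change of variables, $Y^\top PY$ is monotone, so its positive eigenvalues eventually stay away from zero. Moreover, the squared norm of the costate $PY$, in a metric supplied by the error function, has derivative at most $2\tr P$ plus a multiple of itself. Together these facts make $P$ integrable, and then bounded.

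Global solvability of equilibrium Riccati equations has been proved under positivity and monotonicity assumptions on the weights by Yong (2017), Dou and L\"u (2020), Cai et al.\ (2022) and Ma and Wang (2024). For indefinite weights, Li, Ni and Zhang (2017) in discrete time and L\"u and Ma (2024) in continuous time reduce existence to the solvability of generalized Riccati equations. The latter also solve a one-dimensional case under further conditions. Chen, Li and Wang (2026) obtain existence and nonexistence results on an infinite horizon with positive definite costs. We know of no earlier result in which time-inconsistency carries the solution past classical conjugate points for general dynamics. Some of our tools are classical. Monotone eigenvalues and the subtraction of a particular Riccati solution belong to the theory of disconjugacy (Coppel, 1971). The model equation $Y''=\varepsilon Y^{-\top}$ and its logarithmic energy appear in the isothermal gas cloud of Dyson (1968). The limit in Theorem \ref{T4} is an elastic bounce, in the spirit of Buttazzo and Percivale (1983).

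Section 2 formulates the problem. Section 3 proves the absence of conjugate points. Section 4 gives the two characterizations. Section 5 studies vanishing inconsistency, and Section 6 concludes.

\section{Problem setting}

Fix $T>0$ and let $\Delta=\{(t,s):0\le t\le s\le T\}$. The symbols $\preceq$ and $\prec$ denote the order on symmetric matrices, and $c$ is a positive constant that may change from line to line. We often use the time to go $\tau=T-t$, keeping the same letters for functions of $\tau$. A prime always means $d/d\tau=-d/dt$.

The state $y\in\mathbb R^n$ and the control $u\in\mathbb R^m$ satisfy
\[
\dot y(s)=A(s)y(s)+B(s)u(s),\qquad y(t)=x.
\]
With $\zeta=(y,u)$, the cost functional is\footnote{We omit affine terms in the dynamics and linear terms in the cost, since they do not enter the Riccati equation.}
\[
J(t,x;u)=\int_t^T\langle H(t,s)\zeta(s),\zeta(s)\rangle ds+\langle G(t)y(T),y(T)\rangle,\qquad
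H=\begin{pmatrix}Q&S^\top\\ S&M\end{pmatrix}.
\]
The following assumptions are in force throughout.
\begin{itemize}
\item[(H0)] $A$ and $B$ are bounded and measurable.
\item[(H1)] $H$ and $G$ are symmetric, $H,H_t,H_{tt}$ are continuous on $[0,T]^2$, and $G$ is $C^2$.
\item[(H2)] $M(t,t)\succ0$ for all $t\in[0,T]$.
\end{itemize}
No other sign condition is imposed. When $Q,S,M$ appear without arguments, they are evaluated on the diagonal.

\begin{definition}[Bj\"ork and Murgoci, 2009]
A feedback law $\bar u(s,y)=-\Theta(s)y$, with $\Theta\in L^2$, is a linear equilibrium if
\[
\liminf_{\varepsilon\searrow0}\frac{J(t,x;u^{\varepsilon,v})-J(t,x;\bar u)}{\varepsilon}\ge0\qquad\forall(t,x,v)\in[0,T)\times\mathbb R^n\times\mathbb R^m,
\]
where the law $u^{\varepsilon,v}$ equals $v$ on $[t,t+\varepsilon)$ and $\bar u$ afterwards.
\end{definition}

Written with the closed-loop fundamental matrix, the equilibrium Riccati equation is
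\begin{equation}\label{ric}
\begin{cases}
\dot P+A^\top P+PA+Q-Y^{-\top}\mathcal RY^{-1}-\Gamma^\top M\Gamma=0,&P(T)=G(T),\\
\dot Y=(A-B\Gamma)Y,&Y(T)=I,
\end{cases}
\end{equation}
where
\[
\Gamma=M^{-1}(B^\top P+S),\quad X=\begin{pmatrix}Y\\-\Gamma Y\end{pmatrix},\quad
\mathcal R(t)=\dot G(t)+\int_t^TX^\top(s)H_t(t,s)X(s)ds.
\]
The error function of Peng and Wei (2023) is $R(t,x)=\langle Y^{-\top}\mathcal RY^{-1}x,x\rangle$. With
\[
\hat A=A-BM^{-1}S,\qquad \Sigma=BM^{-1}B^\top,\qquad \hat Q=Q-S^\top M^{-1}S,
\]
equation (\ref{ric}) becomes
\begin{equation}\label{back}
P'=\hat A^\top P+P\hat A-P\Sigma P+\hat Q-Y^{-\top}\mathcal RY^{-1},\qquad Y'=(\Sigma P-\hat A)Y.
\end{equation}
Comparing derivatives and terminal values gives
\begin{equation}\label{value}
W(t):=Y^\top(t)P(t)Y(t)=G(t)+\int_t^TX^\top(s)H(t,s)X(s)ds.
\end{equation}

System (\ref{ric}) is of Volterra type and is locally Lipschitz where $\det Y\neq0$. It therefore has a unique maximal solution, and $P$ is symmetric. If $P$ is bounded on $(t_*,T]$, so are $Y^{\pm1}$, $\mathcal R$ and $\dot P$, and the solution continues.

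\begin{definition}
A time $t_*\in[0,T)$ is a conjugate point if the solution of (\ref{ric}) exists on $(t_*,T]$ and $P$ is unbounded there.
\end{definition}

The next statement is essentially due to Cai et al.\ (2022). We include a proof because their standing assumptions include $Q\succeq0$ and $G\succeq0$.

\begin{proposition}\label{P1}
A linear equilibrium exists if and only if there is no conjugate point. In that case $\Theta=\Gamma$ a.e.\ and $J(t,x;\bar u)=\langle P(t)x,x\rangle$.
\end{proposition}
\begin{proof}
Given $\Theta\in L^2$, define $Y,X,\mathcal R$ with $\Theta$ in place of $\Gamma$. Define $P$ by (\ref{value}), and put $\Gamma=M^{-1}(B^\top P+S)$. Differentiating (\ref{value}) shows that the left side of the first equation in (\ref{ric}) equals $-(\Theta-\Gamma)^\top M(\Theta-\Gamma)$. If $y$ is driven by the constant control $v$ on $[t,t+\varepsilon]$, then
\[
J(t,x;u^{\varepsilon,v})=\int_t^{t+\varepsilon}\big[\langle H(s,s)(y,v),(y,v)\rangle-R(s,y)\big]ds+\langle Py,y\rangle(t+\varepsilon)+o(\varepsilon).
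\]
Differentiating $\langle Py,y\rangle$ and completing the square, we obtain
\[
J(t,x;u^{\varepsilon,v})-J(t,x;\bar u)=\int_t^{t+\varepsilon}\Big[|M^{1/2}(v+\Gamma y)|^2-|M^{1/2}(\Theta-\Gamma)y|^2\Big]ds+o(\varepsilon).
\]
Thus $\Theta=\Gamma$ a.e.\ is sufficient for equilibrium. Taking $v=-\Gamma(t)x$ at Lebesgue points shows that it is necessary. Finally, $\Theta=\Gamma$ a.e.\ means that $(P,Y)$ solves (\ref{ric}) on $[0,T]$.
\end{proof}

The simplest case shows the phenomenon that we study.

\begin{example}\label{E1}\rm
Let $n=m=1$, $A=Q=S=0$, $B=M=1$ and $G(t)=-1+\varepsilon(T-t)$. Then $P=Y'/Y$ and $YY''=\varepsilon$, with $Y=1$ and $Y'=-1$ at $\tau=0$. For $\varepsilon=0$, the solution $P=1/(\tau-1)$ blows up at $\tau=1$. For $\varepsilon>0$,
\[
(Y')^2=1+2\varepsilon\log Y,\qquad\text{so}\qquad Y\ge e^{-1/(2\varepsilon)}.
\]
Hence an equilibrium exists on every horizon. Yet constant controls show that $\inf_uJ(t,x;u)=-\infty$ whenever $\tau(1-\varepsilon\tau)>1$.
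\end{example}

\section{Absence of conjugate points}

\subsection{A continuation lemma}

The first integral in Example \ref{E1} is lost for measurable coefficients. The following lemma replaces it, and allows $\Sigma$ to be singular.

\begin{lemma}\label{L1}
Let $\hat A,\hat Q,\Sigma,\rho$ be any bounded measurable coefficients on $[\tau_0,\tau_*]$, with $\hat Q$ symmetric, $\Sigma\succeq0$ and $\rho$ scalar. Let $P,C,Y$ be locally Lipschitz on $[\tau_0,\tau_*)$, with $P,C$ symmetric and $Y$ invertible, and suppose that
\begin{equation}\label{gen}
P'=\hat A^\top P+P\hat A-\rho P-P\Sigma P+\hat Q+Y^{-\top}CY^{-1},\qquad Y'=(\Sigma P-\hat A)Y.
\end{equation}
Assume that, for some $L>0$,
\begin{itemize}
\item[(a)] $C\succeq0$ and $C'\succeq-LC$;
\item[(b)] $\ker C(\tau)\subset\ker P(\tau)Y(\tau)$;
\item[(c)] $C(\tau)\preceq L\big(I+Y^\top(\tau)Y(\tau)+\int_{\tau_0}^\tau Y^\top(I+P\Sigma P)Y\,d\sigma\big)$.
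\end{itemize}
Then $P$ is bounded on $[\tau_0,\tau_*)$.
\end{lemma}
\begin{proof}
\emph{Step 1: reduction to $\rho=0$ and $\hat Q=0$.}
Replacing $\hat A,Y,C$ by $\hat A-\frac\rho2I$, $e^{\frac12\int\rho}Y$, $e^{\int\rho}C$ removes $\rho$. This operation, like an increase of $\tau_0$, preserves (a)--(c) with a new $L$. Since $e^{L\tau}C$ is nondecreasing, its kernel can only shrink. After increasing $\tau_0$, the kernel is a fixed subspace $\mathcal E$, and the equation
\[
P_0'=\hat A^\top P_0+P_0\hat A-P_0\Sigma P_0+\hat Q,\qquad P_0(\tau_0)=0,
\]
has a solution on $[\tau_0,\tau_*]$. The triple $(P-P_0,C,Y)$ satisfies (\ref{gen}) with $\hat A-\Sigma P_0$ in place of $\hat A$ and with $\hat Q=0$. It satisfies (c) because $P_0$ is bounded.

To check (b), let $e\in\mathcal E$ and $y=Ye$. Then $Py\equiv0$, so $y'=-\hat Ay$. The identity
\begin{equation}\label{costate}
(PY)'=\hat A^\top PY+\hat QY+Y^{-\top}C
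\end{equation}
gives $\hat Qy=0$ a.e. Hence $(P_0y)'=(\hat A^\top-P_0\Sigma)P_0y$, and $P_0y\equiv0$. We may therefore assume that $\hat Q=0$.

\emph{Step 2: a spectral gap.}
Put $\Lambda=PY$ and $W=Y^\top PY$. By (\ref{costate}),
\[
Y'=-\hat AY+\Sigma\Lambda,\qquad \Lambda'=\hat A^\top\Lambda+Y^{-\top}C,\qquad W'=\Lambda^\top\Sigma\Lambda+C\succeq0.
\]
Choose $a>0$ with $W(\tau_0)+aI\succeq I$. Then $W+aI\succeq I+\int_{\tau_0}^\tau\Lambda^\top\Sigma\Lambda$. Gronwall's inequality gives, for every vector $e$,
\[
\sup_{\tau_0\le\sigma\le\tau}|Y(\sigma)e|^2\le c\Big(|e|^2+\int_{\tau_0}^\tau\langle\Sigma\Lambda e,\Lambda e\rangle d\sigma\Big).
\]
Let $\Pi$ be the orthogonal projection onto $\mathcal E$, and let $\bar C=C+\Pi\succ0$. The last two inequalities and (c) yield $\bar C\preceq c(W+aI)$.

Each ordered eigenvalue of $W$ is nondecreasing. Hence there are $\gamma>0$ and $\tau_1<\tau_*$ such that $W$ has no eigenvalue in $(0,\gamma)$ on $[\tau_1,\tau_*)$. On this interval every eigenvalue satisfies $\lambda\le(1+a/\gamma)\lambda^2/(\lambda+a)$, and thus
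\[
W\preceq cW(W+aI)^{-1}W\preceq cW\bar C^{-1}W.
\]
Since $Y^{-\top}W=\Lambda$, this says that
\begin{equation}\label{PK}
P\preceq cK\quad\text{on }[\tau_1,\tau_*),\qquad\text{where }K=\Lambda\bar C^{-1}\Lambda^\top\succeq0.
\end{equation}

\emph{Step 3: integrability of $P$.}
We have $C\bar C^{-1}=I-\Pi$, and $\Lambda\Pi=0$ by (b). So $Y^{-\top}C\bar C^{-1}\Lambda^\top=P$, and
\[
K'=\hat A^\top K+K\hat A+2P-\Lambda\bar C^{-1}C'\bar C^{-1}\Lambda^\top.
\]
By (a), it follows that
\begin{equation}\label{trK}
(\tr K)'\le c\tr K+2\tr P.
\end{equation}
Inequalities (\ref{PK}) and (\ref{trK}) show that $K$ is bounded, so $P\preceq cI$. Since $K\succeq0$, integrating (\ref{trK}) also shows that $\int_{\tau_1}^\tau\tr P$ is bounded below. As $P\preceq cI$, we conclude that $\int_{\tau_1}^{\tau_*}\|P\|<\infty$. The equation for $Y$ now shows that $Y^{-1}$ is bounded. Therefore $P=Y^{-\top}WY^{-1}\succeq-aY^{-\top}Y^{-1}$ is bounded below as well.
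\end{proof}

\subsection{Global solvability}

\begin{theorem}\label{T1}
For $\rho\in C^1([0,T])$, put $D(t,s)=\rho(t)H(t,s)-H_t(t,s)$ and $D_G=\rho G-\dot G$. Suppose that, for some such $\rho$ and some $L>0$, we have on $\Delta$
\[
D\succeq0,\qquad D_G\succeq0,\qquad D_t\preceq LD,\qquad \dot D_G\preceq LD_G,
\]
and that one of the following holds on $\Delta$:
\begin{itemize}
\item[(i)] $D_G\succ0$;
\item[(ii)] $-LD\preceq H\preceq LD$ and $-LD_G\preceq G\preceq LD_G$.
\end{itemize}
Then, for all $A,B$ satisfying (H0), there is no conjugate point and there is a unique linear equilibrium (up to null sets). In particular, this conclusion holds under (S).
\end{theorem}
\begin{proof}
Equation (\ref{back}) has the form (\ref{gen}) with
\[
C(t)=\rho(t)W(t)-\mathcal R(t)=D_G(t)+\int_t^TX^\top(s)D(t,s)X(s)ds\succeq0.
\]
Condition (a) holds because
\[
C'=-\dot D_G+X^\top(t)D(t,t)X(t)-\int_t^TX^\top D_t(t,s)X\,ds\succeq-LC.
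\]
Condition (c) follows from $X^\top X\preceq cY^\top(I+P\Sigma P)Y$. In case (i), $C\succ0$ and (b) is trivial. In case (ii), $-LC\preceq W\preceq LC$, so $Ce=0$ implies $We=0$, that is, $PYe=0$. Lemma \ref{L1} excludes a conjugate point, and Proposition \ref{P1} applies.

Under (S), the admissible numbers $\rho$ at a time $t$ form an interval, and each remains admissible at nearby times. A partition of unity gives a smooth $\rho$ with $D\succ0$ and $D_G\succ0$ on $\Delta$. A suitable $L$ exists by compactness.
\end{proof}

\begin{corollary}
Let $H_\pm(s)\succeq0$ be continuous, let $G_\pm\succeq0$, and let $h_\pm\in C^2([0,T])$ be positive, with discount rates $r_\pm=-\dot h_\pm/h_\pm$. Suppose that the weights on $\Delta$ are
\[
H(t,s)=h_+(s-t)H_+(s)-h_-(s-t)H_-(s),\qquad G(t)=h_+(T-t)G_+-h_-(T-t)G_-.
\]
If (H0)--(H2) hold and $\max r_+<\min r_-$, then there is no conjugate point.
\end{corollary}
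\begin{proof}
Take a constant $\rho\in(\max r_+,\min r_-)$. Then $D=(\rho-r_+)h_+H_++(r_--\rho)h_-H_-$, and similarly for $D_G$. The scalar coefficients are positive and $C^1$, so case (ii) applies.
\end{proof}

\begin{remark}\rm
The boundedness of $B$ cannot be weakened to $B\in L^p$ for all $p<\infty$. Let $T=e^{-2}$, $\ell=\log(1/t)$, $y=t\ell^2$ and $\lambda=-1-1/\ell$. Take the scalar data $A=Q=S=0$, $M=1$ and $B^2=(\ell^2-2\ell)/(1+1/\ell)$. Then $\dot y=-B^2\lambda$ and $\dot\lambda=-1/y$. Hence $P=\lambda/y$ and $Y=y/y(T)$ solve (\ref{ric}) when $G(T)=P(T)$ and $\dot G=-y(T)^{-2}$. These weights satisfy (S) with a small $\rho>0$, but $P(t)\to-\infty$ as $t\searrow0$.
\end{remark}

\section{Characterization of preferences without conjugate points}

\subsection{Two auxiliary lemmas}

To prove a converse of Theorem \ref{T1}, we first choose a path and then construct dynamics that make it an equilibrium path. A \emph{plan} is a pair $\zeta=(y,u)$ on $[0,T]$, with $y$ Lipschitz and nowhere zero, and $u$ bounded and measurable. For a plan, put $\xi=Mu+Sy$ and
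\begin{align*}
w(t)&=\langle G(t)y(T),y(T)\rangle+\int_t^T\langle H(t,s)\zeta,\zeta\rangle ds,\\
r(t)&=\langle\dot G(t)y(T),y(T)\rangle+\int_t^T\langle H_t(t,s)\zeta,\zeta\rangle ds.
\end{align*}
These are the value and the error along the plan. They satisfy
\begin{equation}\label{wprime}
w'=\langle M^{-1}\xi,\xi\rangle+\langle\hat Qy,y\rangle-r.
\end{equation}

\begin{lemma}\label{L2}
There is $L_0>0$, depending only on $H$, with the following property. If a plan and a time $t_1\in(0,T)$ satisfy
\begin{equation}\label{real}
|\xi|\le c|w|\ \text{ a.e.\ on }[t_1,T]\text{ for some }c,\qquad 0<-L_0w(t_1)<r(t_1),
\end{equation}
then some $A,B$ satisfying (H0) produce a conjugate point.
\end{lemma}
\begin{proof}
On $[t_1,T]$, write $\xi=-wb$ with $b$ bounded, and put
\[
B=yb^\top,\qquad A=(\dot y-Bu)y^\top/|y|^2.
\]
On $[0,t_1)$, put $B=\beta x(M^{1/2}e_1)^\top$ and $A=BM^{-1}S$. Here $x=y(t_1)$, $e_1\in\mathbb R^m$ is a unit vector and $\beta$ is large. Suppose that (\ref{ric}) is solvable on $[0,T]$.

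We first show that $Xy(T)=\zeta$ on $[t_1,T]$. With $\tilde w=\langle Py,y\rangle$, we have
\[
\dot y=Ay+Bu,\qquad u+\Gamma y=(\tilde w-w)M^{-1}b.
\]
Hence $Yy(T)=\theta y$, where $\dot\theta=-\theta(\tilde w-w)\langle M^{-1}b,b\rangle$ and $\theta(T)=1$. It follows that
\[
Xy(T)=\theta\zeta-\theta(\tilde w-w)(0,M^{-1}b).
\]
Apply (\ref{value}) to $y(T)$; its left side becomes $\theta^2\tilde w$. We find that $\phi=|\theta-1|+|\tilde w-w|$ satisfies $\phi(t)\le c\int_t^T\phi$. Thus $\phi=0$, as claimed.

On $[0,t_1)$, let $\zeta,w,r$ now refer to the closed-loop path $Xy(T)$. Here $\hat A=0$ and $\Sigma=\beta^2xx^\top$. The state is therefore $zx$, with $z$ scalar and $z(t_1)=1$. With $p=\langle Px,x\rangle$ and $q=\langle\hat Qx,x\rangle$, we have $w=pz^2$ and
\[
z'=\beta^2pz,\qquad p'=-\beta^2p^2+q-r/z^2,\qquad w'=\beta^2p^2z^2+qz^2-r.
\]
Moreover, $|\zeta|^2\le c_1(|x|^2z^2+\beta^2p^2z^2)$, where $c_1$ depends only on $H$. Set $L_0=1+2c_1\|H_t\|_\infty$, $w_1=w(t_1)$, $r_1=r(t_1)$ and $\delta=2/(\beta^2|w_1|)$. Take $\beta$ so large that $\delta<t_1$ and $\beta^2w_1^2>2\|q\|_\infty$.

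Move from $t_1$ towards $t_1-\delta$. As long as $0<r<2r_1$, we have $p\le w_1<0$, $p'\le-\beta^2p^2/2$ and $0<z\le1$. Since $w<0$, the equation for $w$ gives
\[
\int_t^{t_1}\beta^2p^2z^2ds\le|w_1|+(\|q\|_\infty+2r_1)\delta.
\]
Therefore $|r-r_1|\le c_1\|H_t\|_\infty|w_1|+c\delta\le r_1/2+c\delta$, with $c$ independent of $\beta$. For large $\beta$, the bounds $0<r<2r_1$ thus persist on the whole interval. But $(1/p)'\ge\beta^2/2$ then gives $1/p(t_1-\delta)\ge0$, a contradiction.
\end{proof}

We shall use the lemma of Finsler (1937). It states that if $\mathfrak a,\mathfrak b$ are real quadratic forms on a finite-dimensional space, and $\mathfrak b<0$ at every nonzero vector where $\mathfrak a=0$, then $\rho\mathfrak a-\mathfrak b$ is positive definite for some $\rho\in\mathbb R$.

\begin{lemma}\label{L3}
Suppose that (S) fails. Then there are a polynomial $\psi$, of arbitrarily small $C^2$ norm, and a smooth plan with the following properties for the weights $H+\psi(t)I$, $G+\psi(t)I$. The function $w$ has finitely many zeros, all in $(0,T)$. At each zero $w'\ne0$ and $r\ne0$, and at one of them $r>0$.
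\end{lemma}
\begin{proof}
Let (S) fail at $t_0$. Let $\mathcal K\subset\mathbb R^2$ be the compact convex hull of the points
\[
\big(\langle H(t_0,s)z,z\rangle,\langle H_t(t_0,s)z,z\rangle\big),\qquad\big(\langle G(t_0)x,x\rangle,\langle\dot G(t_0)x,x\rangle\big),
\]
with $s\in[t_0,T]$ and $|z|=|x|=1$. If $\mathcal K$ missed the ray $\{0\}\times[0,\infty)$, some functional $(a,b)\mapsto\alpha a+\beta b$ with $\beta\le0$ would be positive on $\mathcal K$. By compactness we could take $\beta<0$, and $\rho=\alpha/|\beta|$ would satisfy (S) at $t_0$.

So $\mathcal K$ meets the ray. A point of the intersection is a finite convex combination. Hence finitely many times $s_1,\dots,s_l$, together with the terminal weight, already exclude every $\rho$. Finsler's lemma on the direct sum gives $z_1,\dots,z_l,x$ with $\sum|z_i|^2+|x|^2=1$ and
\begin{gather*}
\sum_i\langle H(t_0,s_i)z_i,z_i\rangle+\langle G(t_0)x,x\rangle=0,\\
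\sum_i\langle H_t(t_0,s_i)z_i,z_i\rangle+\langle\dot G(t_0)x,x\rangle\ge0.
\end{gather*}

Choose $t_1\in(0,T)$ near $t_0$, and disjoint intervals in $(t_1,T)$ of small length $\delta$ near the $s_i$. Consider the step function equal to $\delta^{-1/2}z_i$ on these intervals and to zero elsewhere. Approximate it in $L^2$ by a smooth plan with $y(T)$ near $x$. For $n\ge2$, a small translation makes $y$ nowhere zero. For $n=1$, first change the signs of $z_i,x$ so that their state components are nonnegative, and take $y>0$. Put
\[
N(t)=|y(T)|^2+\int_t^T|\zeta|^2ds,\qquad f=w/N,\qquad g=r/N.
\]
For any $\eta>0$, this construction gives a plan with $|f(t_1)|<\eta$ and $g(t_1)>-\eta$.

Adding $\psi I$ to the weights replaces $(f,g)$ by $(f+\psi,g+\dot\psi)$. Start with $\psi=-f(t_1)+\beta(t-t_1)$, where $\beta\in(\eta,2\eta)$ and $\beta\ne-\dot f(t_1)$. This creates a simple zero with $r>0$, which survives further small perturbations. By Sard's theorem, adding a small constant makes all zeros simple and interior. Finally add a small generic multiple of $\prod_j(t-\bar t_j)$, where the $\bar t_j$ are the zeros. The zeros are unchanged, and $r\neq0$ at each of them.
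\end{proof}

\subsection{Characterization of the weights}

\begin{theorem}\label{T2}
For weights satisfying (H1)--(H2), the following are equivalent.
\begin{itemize}
\item[(i)] Condition (S) holds.
\item[(ii)] There is $\eta>0$ such that no conjugate point occurs for any $A,B$ satisfying (H0) and any weights $\tilde H,\tilde G$ satisfying (H1)--(H2) with
\[
\|\tilde H-H\|_\infty+\|\tilde H_t-H_t\|_\infty+\|\tilde G-G\|_{C^1}<\eta.
\]
\end{itemize}
\end{theorem}
\begin{proof}
Under (S), the inequalities $D\succ0$ and $D_G\succ0$ obtained in the proof of Theorem \ref{T1} persist for nearby weights. So (i) implies (ii).

Suppose that (S) fails, and take the weights and the plan of Lemma \ref{L3}. We modify the plan so that $\xi$ vanishes near the zeros of $w$. We work in the variable $\tau$ and treat the zeros in increasing order. At a zero $\tau_0$, consider the window $[\tau_0-\delta^2,\tau_0+\delta]$. At its left end, $w$ is nonzero and of size $O(\delta^2)$.
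\begin{itemize}
\item If $w'(\tau_0)<0$, replace $u$ by $-M^{-1}Sy$ in the window. By (\ref{wprime}), the new $w'$ is at most $w'(\tau_0)+o(1)$ there. So the new $w(\tau_0+\delta)$ is negative.
\item If $w'(\tau_0)>0$ and $r(\tau_0)<0$, replace $\zeta$ by $\theta\cdot(y,-M^{-1}Sy)$ in the window. Here $\theta\in(0,1]$ is Lipschitz, equals $1$ at both ends, and has $\int\theta^2\le\delta^2$. By (\ref{wprime}), the new $w(\tau_0+\delta)$ equals $|r(\tau_0)|\delta+o(\delta)>0$.
\end{itemize}
In both cases $\xi=0$ in the window, and $w$ leaves the window with the sign of the original $w'(\tau_0)$. Nothing changes before the window. After it, $w$, $w'$ and $r$ change uniformly by $O(\delta)$. For small $\delta$, no new zero therefore appears outside the window, and the remaining zeros move slightly and keep their signs of $w'$ and $r$.

After finitely many steps we reach the first zero $\tau_1$ with $r>0$. If $w'(\tau_1)>0$, let $\tau_2$ be slightly smaller than $\tau_1$. If $w'(\tau_1)<0$, apply the first modification and let $\tau_2=\tau_1+\delta$. In either case $w(\tau_2)$ is negative and as small as we wish, while $r(\tau_2)$ stays near a positive number. On $[0,\tau_2]$, $w$ is bounded away from zero outside the windows. Thus (\ref{real}) holds with $t_1=T-\tau_2$, and Lemma \ref{L2} shows that (ii) fails.
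\end{proof}

\subsection{Characterization of the discount functions}

When one discount function multiplies the whole cost, gains and losses at the same date are discounted alike. For particular dynamics, conjugate points may disappear nevertheless. We consider the problem of the classical Jacobi theory,
\begin{equation}\label{jac}
\dot y=u,\qquad J=\int_t^Th(s-t)\big(|u|^2+\langle Q_0(s)y,y\rangle\big)ds+h(T-t)\langle G_0y(T),y(T)\rangle.
\end{equation}
Here $Q_0$ is continuous and symmetric, $G_0$ is symmetric, and $h\in C^4([0,\infty))$ is positive with $h(0)=1$. Let $*$ denote convolution on $[0,\infty)$. Put $\rho_0=-\dot h(0)$ and define $k$ by
\begin{equation}\label{kernel}
\dot h+\rho_0h+k*h=0.
\end{equation}
Differentiation turns this into a Volterra equation of the second kind. It has a unique solution $k\in C^2$, and $k(0)=\dot h(0)^2-\ddot h(0)$.

\begin{theorem}\label{T3}
For such a discount function $h$, the following are equivalent.
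\begin{itemize}
\item[(i)] Problem (\ref{jac}) has no conjugate point for any $n,T,Q_0,G_0$.
\item[(ii)] For $n=1$, it has no conjugate point for any $T,Q_0,G_0$.
\item[(iii)] The function $k$ is nonnegative and nonincreasing, and $k(0)>0$.
\end{itemize}
\end{theorem}
\begin{proof}
We use the variable $\tau$. Here $Y'=PY$, so $V=Y^\top Y$ satisfies $V'=2W$ and $V(0)=I$. With $F=Y^\top(P^2+Q_0)Y$, equations (\ref{value}) and (\ref{kernel}) give
\[
W=hG_0+h*F,\qquad\mathcal R=-\dot hG_0-\dot h*F=\rho_0W+k*W.
\]
Integrating $k*W=\frac12k*V'$ by parts, we obtain
\begin{equation}\label{disc}
P'=-P^2-\rho_0P+Q_0-\tfrac12k(0)I+Y^{-\top}C_0Y^{-1},\qquad C_0=\tfrac12\big(kI-\dot k*V\big).
\end{equation}

(iii)$\Rightarrow$(i). Suppose that $\tau_*>0$ corresponds to a conjugate point. Then $C_0\succeq\gamma I$ near $\tau_*$ for some $\gamma>0$. This is clear if $k(\tau_*)>0$. Otherwise $\dot k<0$ on some interval $[\sigma_1,\sigma_2]\subset(0,\tau_*)$, and $V(\tau-\sigma)$ is uniformly positive definite for $\sigma$ in that interval and $\tau$ near $\tau_*$.

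We apply Lemma \ref{L1} with $C=C_0+V$ and $\hat Q=Q_0-(1+\frac12k(0))I$. Conditions (b) and (c) are immediate. To check (a), put $Z(\tau)=I+\int_0^\tau V$. Since $h>0$, we have $V'=2W\succeq-cZ$. Also
\[
C_0'=\tfrac12\big(\dot kI-\dot k(0)V-\ddot k*V\big)\succeq-cZ.
\]
The first bound gives $V(\sigma)\preceq V(\tau)+c(\tau-\sigma)Z(\tau)$ for $\sigma\le\tau$. Integrating over $\sigma\in[\tau_*-\delta,\tau]$, we get
\[
Z(\tau)\preceq Z(\tau_*-\delta)+\delta V(\tau)+c\delta^2Z(\tau).
\]
For small $\delta$ this yields $Z\preceq c(I+V)\preceq cC$ near $\tau_*$. Hence $C'\succeq-LC$, and Lemma \ref{L1} gives a contradiction.

(i)$\Rightarrow$(ii) is trivial.

(ii)$\Rightarrow$(iii). Suppose that (iii) fails. We choose $\tau_1>0$ and a smooth positive function $Y$ on $[0,\tau_1]$, with $Y(0)=1$ and $Y'(\tau_1)<0$, as follows.
\begin{itemize}
\item If $k$ takes a negative value, let $k(\tau_1)<0$ and make $\int Y^2$ small. Then $C_0(\tau_1)<0$.
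\item If $\dot k(\sigma_0)>0$ for some $\sigma_0>0$, let $\tau_1>\sigma_0$ and make $Y$ large near $\tau_1-\sigma_0$. Again $C_0(\tau_1)<0$.
\item In the remaining case $k\equiv0$. Then $C_0\equiv0$, and any choice will do.
\end{itemize}
Put $T=\tau_1+1$, $P=Y'/Y$ and $G_0=P(0)$, and define $Q_0$ on $[0,\tau_1]$ by (\ref{disc}). For large $\Omega$, extend $Q_0$ continuously so that it is nonincreasing after $\tau_1$ and equals $-\Omega^2$ after $\tau_1+1/\Omega$.

Suppose that this problem has no conjugate point. By uniqueness for (\ref{disc}), its solution agrees with the chosen one on $[0,\tau_1]$. There is $\delta\in(0,1)$, independent of $\Omega$, such that $C_0\le0$ on $[\tau_1,\tau_1+\delta]$ as long as $Y\le2Y(\tau_1)$. During that time,
\[
P'\le-(P+\rho_0/2)^2+Q_0+c,
\]
with $c$ independent of $\Omega$. For large $\Omega$, $P$ therefore stays negative and $Y$ decreases, so the inequality holds on all of $[\tau_1,\tau_1+\delta]$. After $\tau_1+1/\Omega$ it gives $P'\le-(P+\rho_0/2)^2-\Omega^2/4$. This forces blow-up within a further time $2\pi/\Omega$, a contradiction for large $\Omega$.
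\end{proof}

\begin{remark}\rm
The kernel can be computed by Laplace transform. For $h(\sigma)=(1+a\sigma)e^{-b\sigma}$ with $a,b>0$, we find $k(\sigma)=a^2e^{-(a+b)\sigma}$, so (\ref{jac}) always has a linear equilibrium. If $h$ is log-convex, then $k(0)\le0$. Thus exponential and hyperbolic discount functions, and positive mixtures of finitely many exponentials, all admit conjugate points.
\end{remark}

\section{Vanishing time-inconsistency}

We now describe the equilibrium beyond the classical conjugate points. Consider weights satisfying (H1)--(H2) of the form
\[
H^\varepsilon(t,s)=H^0(s)+\varepsilon H^1(t,s),\qquad G^\varepsilon(t)=G^0+\varepsilon G^1(t),
\]
with $H^1(s,s)=0$ and $G^1(T)=0$. Assume that $\dot G^1\prec0$, and that either $H^1_t\prec0$ on $\Delta$ or $H^1\equiv0$. By Theorem \ref{T1} with $\rho=0$, the solution $P_\varepsilon$ is global for every $\varepsilon>0$. For $\varepsilon=0$, the solution up to its conjugate point is $\Lambda_0Y_0^{-1}$, where
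\begin{equation}\label{ham}
Y_0'=-\hat AY_0+\Sigma\Lambda_0,\qquad\Lambda_0'=\hat A^\top\Lambda_0+\hat QY_0,\qquad(Y_0,\Lambda_0)|_{\tau=0}=(I,G^0).
\end{equation}

\begin{theorem}\label{T4}
In this setting, suppose that $A,B,H^0$ are Lipschitz and that all zeros $\tau_1<\dots<\tau_\nu$ of $\det Y_0$ in $[0,T]$ are simple and interior. Then, as $\varepsilon\searrow0$,
\[
P_\varepsilon\to\Lambda_0Y_0^{-1}\quad\text{locally uniformly on }[0,T]\setminus\{\tau_1,\dots,\tau_\nu\}.
\]
Moreover, there are $E_j\in(0,\infty)$ such that, for every small $\delta>0$,
\[
\varepsilon\log\max_{|\tau-\tau_j|\le\delta}\|P_\varepsilon(\tau)\|\to E_j.
\]
\end{theorem}
\begin{proof}
We drop the index $\varepsilon$. Let $\Lambda=PY$ and $d=\det Y>0$, and let $Y^\sharp=dY^{-\top}$ be the cofactor matrix. Then
\begin{equation}\label{pert}
Y'=-\hat AY+\Sigma\Lambda,\qquad\Lambda'=\hat A^\top\Lambda+\hat QY+\frac\varepsilon dY^\sharp C_1,
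\end{equation}
where $C_1=-\dot G^1-\int_t^TX^\top H^1_tX\,ds\succeq\gamma I$ for a fixed $\gamma>0$. Note that $X$ is linear in $(Y,\Lambda)$. Put
\[
\mu=\tr(Y^{\sharp\top}\Sigma\Lambda),\qquad\kappa=\tr(Y^{\sharp\top}\Sigma Y^\sharp C_1),\qquad E=\frac{\mu^2}{2\kappa}-\varepsilon\log d.
\]
As long as $(Y,\Lambda)$ has remained bounded, $Y$, $C_1$ and $\kappa$ are Lipschitz uniformly in $\varepsilon$. If in addition $\kappa$ is bounded away from zero, then
\begin{equation}\label{en}
d'=\mu-d\tr\hat A,\qquad\mu'=\frac{\varepsilon\kappa}{d}+O(1),\qquad E'=O(1).
\end{equation}
In the last relation the two singular terms $\pm\varepsilon\mu/d$ have cancelled.

We argue by induction on $j$, with $\tau_0=0$. The hypothesis is as follows. As $\varepsilon\searrow0$, the pair $(Y,\Lambda)$ is bounded on compact subsets of $[0,\tau_j)$, and on each $(\tau_{i-1},\tau_i)$ with $i\le j$ it converges locally uniformly to $(Y_0\Xi_i,\Lambda_0\Xi_i)$ for a constant invertible matrix $\Xi_i$. For $j=1$ this follows from continuous dependence, which also covers $\tau=0$.

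Let $Y_*,C_*,\kappa_*,\Lambda_-,\mu_-$ be the left limits at $\tau_j$ of the limiting quantities. Since the zero is simple, $\mu_-<0$. Hence $\Sigma Y_*^\sharp\ne0$ and $\kappa_*>0$. Put $E_j=\mu_-^2/(2\kappa_*)$.

\emph{Step 1: a uniform bound.}
Fix $N>1+\|\Lambda_-\|+2|\mu_-|\,\|Y_*^\sharp C_*\|/\kappa_*$. Consider the largest initial part of $[\tau_j-\delta,\tau_j+\delta]$ on which $\|\Lambda\|\le N$. Write $o(1)$ for terms that vanish uniformly when first $\varepsilon\to0$ and then $\delta\to0$. On this part,
\begin{equation}\label{froz}
(Y,C_1,\kappa,E)=(Y_*,C_*,\kappa_*,E_j)+o(1).
\end{equation}
Since $d$ is bounded above, $|\mu|\le|\mu_-|+o(1)$. Integrating the equation for $\mu$ gives $\int_{\tau_j-\delta}^\tau\varepsilon/d=(\mu-\mu_-)/\kappa_*+o(1)$. Then (\ref{pert}) yields
\begin{equation}\label{jump}
\Lambda=\Lambda_-+\frac{\mu-\mu_-}{\kappa_*}Y_*^\sharp C_*+o(1).
\end{equation}
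Thus $\|\Lambda\|<N-\frac12$ for small $\delta$ and $\varepsilon$, and (\ref{froz})--(\ref{jump}) hold on the whole interval.

\emph{Step 2: the bounce.}
Fix a small $\delta$. Where $|\mu|\le|\mu_-|/2$, relation (\ref{froz}) gives $-\varepsilon\log d\ge E_j/2$. There
\[
\mu'\ge\tfrac12\kappa_*\varepsilon e^{E_j/(2\varepsilon)}-c\to\infty.
\]
So $\mu$ crosses this band at most once, upwards, in a time that tends to zero with $\varepsilon$. By the induction hypothesis, the crossing does not occur a fixed time before $\tau_j$. It cannot be delayed by a fixed time after $\tau_j$, because $d(\tau_j)\to0$ and $d$ would become negative by (\ref{en}).

After the crossing, $\mu\ge|\mu_-|/2$. Hence $d$ is bounded away from zero on compact subsets of $(\tau_j,\tau_j+\delta]$. On this interval, every subsequential limit of $(Y,\Lambda)$ solves the linear system in (\ref{ham}), and $\varepsilon\log d\to0$. Since (\ref{froz}) and (\ref{jump}) hold for arbitrarily small $\delta$, its right limits at $\tau_j$ are $Y_*$ and
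\[
\mu_+=|\mu_-|,\qquad\Lambda_+=\Lambda_-+\frac{2|\mu_-|}{\kappa_*}Y_*^\sharp C_*.
\]
The limit is therefore unique, and the whole family converges.

\emph{Step 3: the Lagrangian plane is unchanged.}
The columns of $\binom{Y_*}{\Lambda_-}$ span the same space $\mathcal L$ as those of $\binom{Y_0}{\Lambda_0}(\tau_j)$. This space is Lagrangian, that is, equal to its symplectic orthogonal complement. Since $Y_*^\top Y_*^\sharp=(\det Y_*)I=0$, the columns of $\binom{0}{Y_*^\sharp}$ are symplectically orthogonal to $\mathcal L$, and so they belong to $\mathcal L$. The columns of $\binom{Y_*}{\Lambda_+}$ then belong to $\mathcal L$ as well.

Consequently the limit to the right of $\tau_j$ is $(Y_0\Xi_{j+1},\Lambda_0\Xi_{j+1})$ for a constant matrix $\Xi_{j+1}$. This matrix is invertible because the limit of $d$ is positive there. Continuous dependence extends the convergence up to the next zero, or up to $T$. This completes the induction and proves the first assertion.

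\emph{Step 4: the peak.}
Near $\tau_j$ we have $\|P\|=\|\Lambda Y^{\sharp\top}\|/d\le c/d$ and $-\varepsilon\log d\le E=E_j+o(1)$. On the other hand, $\tr(\Sigma P)=\mu/d$. At the moment of the crossing when $\mu=\varepsilon$, this gives $\varepsilon\log\tr(\Sigma P)=E_j+o(1)$. Hence $\varepsilon\log\max\|P\|=E_j+o(1)$. By the first assertion, $P$ is bounded away from the zeros uniformly in small $\varepsilon$. So the upper and lower limits as $\varepsilon\to0$ do not depend on $\delta$, and both equal $E_j$.
\end{proof}

\begin{remark}\rm
In Example \ref{E1}, $E_1=\frac12$ and $P_\varepsilon\to1/(\tau-1)$ on both sides of $\tau=1$. For $\tau>1$ and $x\neq0$, the limiting equilibrium cost is positive, whereas doing nothing costs $-x^2$ and precommitment achieves $-\infty$. The earlier selves steer the state almost to the origin, and the later selves steer it away again.
\end{remark}

\section{Concluding remarks}

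The equilibrium error function can act as a barrier that keeps the closed-loop flow from degenerating. Under (H0)--(H2), the sign effect (S) is exactly the condition for a linear equilibrium to exist for all dynamics and all nearby weights, and convexity plays no separate role. Our uniqueness statements concern linear equilibria only. We have not determined whether one derivative in the initial time suffices in (H1), nor whether Theorem \ref{T4} extends to multiple conjugate points.

\end{document}
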